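\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\E}{\mathbb{E}}
\def\ci{\perp\!\!\!\perp}
\newcommand{\Gm}{\mathcal{G}_{\mathrm{many}}}
\newcommand{\Go}{\mathcal{G}_{\mathrm{one}}}
\newcommand{\Gc}{\mathcal{G}_{\mathrm{chain}}}

\title{The Proximal ID Algorithm Has No Sound Polynomial Time Extension Unless P = NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ID algorithm decides in polynomial time whether a causal effect is identified in a graph with hidden variables. The proximal ID algorithm identifies more effects by using proxies of hidden confounders, but must search over choices of proxies. We show that no other identification method can avoid this cost: it is NP-hard to distinguish effects that the proximal ID algorithm identifies at almost every parameter value from effects that are unidentified at almost every parameter value. This holds even if all observed variables and proxied confounders are binary, every vertex has at most five neighbors, and every bridge equation is a two by two linear system. (Hidden variables represented by bidirected edges have state spaces of unrestricted size.) Without the bound on neighbors, hardness persists for a single treatment and a single use of the proximal g-formula. Also without that bound, for any fixed $0<\epsilon<1$, no polynomial time method can tell whether all joint effects of $k$ treatments are identified or none involving $k^{\epsilon}$ or more treatments is, unless P = NP. The proofs rest on an exact characterization of identification in a family of models where each proxy is valid on its own, but proxies can conflict when used together.
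\end{abstract}

\section{Introduction}
\label{sec:intro}

Graphical models make it possible to ask a computer whether a causal effect can be learned from observational data. If the graph is the only assumption, the question has a very satisfactory answer. The ID algorithm runs in polynomial time, returns a formula whenever the effect is identified, and otherwise exhibits a small subgraph, called a hedge, which proves that it is not \citep{tian02,shpitser06,huang06}.

Effects that are unidentified in this sense can sometimes be recovered from proxies of the hidden confounders. One approach reconstructs the distribution of the hidden variables by matrix or tensor decompositions \citep{kuroki14,allman15}. Another solves integral equations for bridge functions \citep{miao18,cui24}. \citet{guo25} compare the two.

\citet{shpitser23} combined bridge functions with the ID algorithm to obtain the \emph{proximal ID algorithm}. It succeeds when the variables can be removed in an admissible order, with a suitable choice of confounders and proxies at each step. Its authors note the combinatorial difficulty of these choices, argue that subject matter knowledge relieves much of it in practice, and leave open whether the algorithm is complete. \citet{schott26} adds further types of bridge function and meets a larger search of the same kind. To our knowledge, no lower bound has been published for either procedure.

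Showing that one particular search is hard would not settle the matter, because a stronger criterion can be easier to check. Testing whether a given variable is a conditional instrument is NP-hard, yet some conditional instrument can be found in polynomial time whenever one exists \citep{zander15}. In linear models, the polynomial time algorithm of \citet{kumor20} subsumes earlier criteria that are intractable; see the overview in \citet{doerfler24}. One may therefore hope for an efficient sound method that covers everything the proximal ID algorithm covers.

In this paper we show that no such method exists unless P = NP. We construct graphs in which the effect is either identified by the proximal ID algorithm or generically not identified at all, and prove that telling the two cases apart is NP-hard. In these graphs the confounders are named, the type of each proxy is known, and each completeness condition says that a two by two determinant is nonzero. Each confounder has just two candidate control proxies, and either one is valid for the effect of the corresponding treatment. The difficulty lies entirely in finding candidates that can be used together. Variants of the construction give hardness for a single treatment, and strong hardness of approximation for the number of treatments whose joint effect can be identified.

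The closest earlier lower bounds concern exact identifiability under context-specific independence \citep{tikka19}, uniqueness of linear parameters at a given covariance matrix \citep{doerfler24}, and the design of cheap experiments \citep{akbari22}. They do not address whether an efficient method, which is allowed to be incomplete, can match a given identification algorithm. Answering that question requires proving that every method fails on the negative instances. We do so with an inclusion-exclusion argument over cycles of conflicting proxies (Lemma~\ref{lem:cycles}), which is the main technical step.

The paper proceeds as follows. In \S\ref{sec:notation} we review the proximal ID algorithm and define the two kinds of query to be distinguished. In \S\ref{sec:example} we illustrate how two valid proxies can conflict. In \S\ref{sec:general} we characterize identification in a general family of such models, and in \S\ref{sec:lower} we derive the lower bounds. We conclude in \S\ref{sec:conclusions}. Proofs, and a result on partial identification, are in the Appendix.

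\section{Notation and Review of Proximal Identification}
\label{sec:notation}

Let $\mathcal{G}(\vec V\cup\vec U)$ be an acyclic directed mixed graph with observed vertices $\vec V$ and \emph{proxy-admitting} hidden vertices $\vec U$. Each bidirected edge stands for an \emph{ordinary} hidden variable, which has no parents and has the two endpoints as its children. Variables are generated by structural equations with independent errors. All densities are assumed positive, and sums denote integrals where needed. Treatments $\vec A$ and the outcome $Y$ are binary, and the target is
\[
\beta=\E[Y(\vec 1)]-\E[Y(\vec 0)].
\]

\subsection{The Proximal ID Algorithm}
\label{subsec:algorithm}

We recall the part of \citet[\S 5.1]{shpitser23} that we use. Choose a set $\vec M\subseteq\vec V\setminus(\vec A\cup\{Y\})$ of outcome-inducing proxies, and put $\vec V^*=\vec V\setminus\vec M$. In the latent projection onto $\vec V^*$, let $\vec Y^*$ consist of $Y$ and the vertices with a directed path to $Y$ that avoids $\vec A$. For each district (bidirected component) $\vec D$ of the subgraph on $\vec Y^*$, the algorithm must fix the elements of $\vec V^*\setminus\vec D$ one at a time. It maintains an \emph{inductive margin}, initially $p(\vec V)$, which is the distribution of the remaining variables under intervention on those already fixed. There are two kinds of step.

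An \emph{ordinary step} applies the fixing operator of \citet{richardson23}. We need it only for a vertex with no remaining children. Such a step is always allowed, and sums the vertex out of the margin.

A \emph{proximal step} fixes a vertex $A$ using confounders $\vec U^*\subseteq\vec U$, control proxies $\vec Z^*$, and outcome-inducing proxies $\vec W^*\subseteq\vec M$. We need it only for proxies that lie in the margin and are not descendants of $A$. Let $\vec R$ be the proper descendants of $A$ in the margin, and let $\vec X$ be the variables of the margin outside $\{A\}\cup\vec R\cup\vec Z^*\cup\vec W^*$. Under the interventions already made, the step requires the independences\footnote{\citet{shpitser23} display the last condition without $\vec U^*$ in the conditioning set. Their graphical criterion and their proof include it, as we do.}
\begin{equation}
\vec R(a)\ci\vec Z^*\mid A,\vec U^*,\vec X,\qquad
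\vec W^*\ci A,\vec Z^*\mid\vec U^*,\vec X,\qquad
\vec R(a)\ci A\mid\vec U^*,\vec X,
\label{eq:indep}
\end{equation}
a bridge function $b$ solving
\begin{equation}
p(\vec r\mid a,\vec z^*,\vec x)=\sum_{\vec w^*}b(\vec r,\vec w^*,a,\vec x)\,p(\vec w^*\mid a,\vec z^*,\vec x),
\label{eq:bridge}
\end{equation}
and completeness: for all $a,\vec x$ and square integrable $g$,
\begin{equation}
\E[g(\vec U^*)\mid a,\vec Z^*,\vec x]=0\text{ a.s.}\quad\Longrightarrow\quad g(\vec U^*)=0\text{ a.s.}
\label{eq:complete}
\end{equation}
The new margin is $p(\vec r,\vec z^*,\vec x\mid\mathrm{do}(a))=\sum_{\vec w^*}b(\vec r,\vec w^*,a,\vec x)\,p(\vec w^*,\vec z^*,\vec x)$.

A sequence of allowed steps is \emph{admissible}. Theorem 5 of \citet{shpitser23} states that $p(Y(\vec a))$ is identified if every district has an admissible sequence. The full algorithm also permits post-treatment proxies, and keeps a second margin so that proxies can be reused. Our positive results do not need these features, and our negative results apply to every method.

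\subsection{Identified And Unidentified Queries}
\label{subsec:queries}

A \emph{query} consists of a graph, treatments, an outcome, and a finite state space with at least two elements for each vertex of $\vec V\cup\vec U$. It is \emph{binary} if all of these spaces have two elements. The numbers of states of the ordinary hidden variables are not part of the query. Given a vector $\ell$ of such numbers, let $\Theta_\ell$ be the set of positive conditional probability tables for all variables, with Lebesgue measure. The observed distribution $P(\theta)$ and the effect $\beta(\theta)$ are polynomials in $\theta\in\Theta_\ell$. ``For all large $\ell$'' means for all $\ell$ above some $\ell_0$, coordinatewise.

A query is \emph{proximally identified} if some fixed choice of $\vec M$, sequences, and sets $\vec U^*,\vec Z^*,\vec W^*$ is admissible at almost every $\theta\in\Theta_\ell$, for all large $\ell$.

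A query is \emph{generically unidentified} if the following holds for all large $\ell$ and every null set $\mathcal{N}\subset\Theta_\ell$: for almost every $\theta$ there is $\theta'\in\Theta_\ell\setminus\mathcal{N}$ with
\[
P(\theta')=P(\theta),\qquad\beta(\theta')\neq\beta(\theta).
\]
Since $\mathcal{N}$ is arbitrary, such a query cannot be rescued by faithfulness, by generic rank conditions, or by any other assumption that holds almost everywhere. In particular, it is not proximally identified. We will use the following form of the classical Jacobian criterion \citep{rothenberg71}.

\begin{lemma}
\label{lem:jacobian}
Suppose that for every $\ell$ there is $\ell'\geq\ell$ such that, at almost every point of $\Theta_{\ell'}$, there is a direction along which the derivative of $P$ is zero and that of $\beta$ is not. Then the query is generically unidentified.
\end{lemma}

\section{An Example With Two Conflicting Proxies}
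\label{sec:example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,thick,
 o/.style={draw,circle,inner sep=1pt,minimum size=7mm}]
\node[o] (Y) at (4.6,0) {$Y$};
\foreach \i/\s in {1/1,2/-1}{
 \node[o,red] (U\i) at (0,2*\s) {$U_\i$};
 \node[o] (A\i) at (3.6,2.3*\s) {$A_\i$};
 \node[o] (W\i) at (2.4,1.6*\s) {$W_\i$};
 \node[o] (Z\i) at (-1,0.7*\s) {$Z_\i$};
 \node[o] (C\i) at (1.2,0.7*\s) {$C_\i$};
 \draw[->,red] (U\i)--(A\i); \draw[->,red] (U\i)--(W\i);
 \draw[->,red] (U\i)--(Z\i); \draw[->,red] (U\i)--(Y);
 \draw[->,blue] (A\i)--(Y); \draw[->,blue] (W\i)--(Y);
 \draw[->,blue] (C\i)--(Z\i); \draw[<->,red] (C\i)--(Y);}
\draw[<->,red] (Z1)--(C2); \draw[<->,red] (Z2)--(C1);
\end{tikzpicture}
\caption{With binary variables, the effect of $A_1$ and the effect of $A_2$ are proximally identified, but their joint effect is generically unidentified. Deleting either $Z_1\leftrightarrow C_2$ or $Z_2\leftrightarrow C_1$ makes the joint effect proximally identified.}
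\label{fig:example}
\end{figure}

Consider Fig.~\ref{fig:example}, with binary variables. Treatment $A_i$ has a hidden confounder $U_i$, an outcome-inducing proxy $W_i$, and a control proxy $Z_i$. To use $Z_1$ we must condition on the covariate $C_1$, which blocks $Z_1\leftarrow C_1\leftrightarrow Y$. We must also leave out $C_2$ and its child $Z_2$, so that $Z_1\leftrightarrow C_2\leftrightarrow Y$ stays blocked. With these choices the proximal g-formula of \citet{miao18} gives the effect of $A_1$. The effect of $A_2$ is obtained symmetrically.

If the edge $Z_1\leftrightarrow C_2$ were absent, the joint effect could be found in stages. We would fix $A_1$ using $Z_1$, sum out $Z_1$ and $C_1$, and then fix $A_2$ using $Z_2$. With both edges present, neither proxy can go first without discarding the other.

The obstruction is a real loss of information. Here is the idea, which we prove in general below. Let $\vec L$ be the hidden causes that $C_1$ and $C_2$ share with $Y$, and write $p(z_i\mid c_i,u_i)=\tau_i+u_i\Delta_i$, where $\tau_i$ and $\Delta_i$ are functions of $(z_i,c_i)$. The two crossing edges allow us to find signed weights on $\vec L$, of total mass one, under which the average of $p(\vec z,\vec c\mid\vec u,\vec l)$ is
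\[
\tfrac14(\tau_1+u_1\Delta_1)(\tau_2+u_2\Delta_2)-\tfrac14u_1u_2\Delta_1\Delta_2 .
\]
This expression has no $u_1u_2$ term, so its alternating sum over the four values of $\vec u$ vanishes. Since $Y$ depends on $\vec U$ and $\vec L$, the alternating weights can be turned into a change of the mechanism of $Y$ that is invisible in the data. That change alters the joint effect.

\section{Identification In Conflict Models}
\label{sec:general}

\subsection{The General Case}

A \emph{conflict graph} is a directed graph $H$ without loops, possibly with cycles of length two. Its $n$ vertices, called \emph{candidates}, are partitioned into nonempty classes numbered $1,\ldots,k$. We write $i(v)$ for the class of $v$. A \emph{transversal} of a nonempty set $I\subseteq\{1,\ldots,k\}$ consists of one candidate from each class in $I$. A set of candidates is \emph{acyclic} if it contains no directed cycle of $H$, and \emph{independent} if it contains no arc.

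The causal graph $\Gm(H)$ has proxy-admitting hidden vertices $U_1,\ldots,U_k$ and the following edges:
\begin{align*}
&U_i\to A_i,\quad U_i\to W_i,\quad U_i\to Y,\quad A_i\to Y,\quad W_i\to Y &&\text{for each class }i,\\
&U_{i(v)}\to Z_v,\quad C_v\to Z_v,\quad C_v\leftrightarrow Y &&\text{for each candidate }v,\\
&Z_v\leftrightarrow C_{v'} &&\text{for each arc }(v,v').
\end{align*}
We study the joint effect $\beta_I$ of the treatments $\vec A_I=\{A_i:i\in I\}$. Fig.~\ref{fig:example} is the case where $H$ is a single cycle of length two. We also use two variants.

The graph $\Go(H)$ merges $A_1,\ldots,A_k$ into a single binary treatment $A$ with parents $U_1,\ldots,U_k$. For this graph we always take $I=\{1,\ldots,k\}$ and $\vec A_I=\{A\}$.

The graph $\Gc(H)$ spreads the edges at $Y$ along a chain. Put $m=k+n$, add observed vertices $Y_1,\ldots,Y_m$, and let $Y_{m+1}=Y$. Add $Y_j\to Y_{j+1}$ and $Y_j\leftrightarrow Y_{j+1}$ for $j\leq m$. Redirect the edges from $U_i,A_i,W_i$ into $Y$ so that they point to $Y_i$. Numbering the candidates $1,\ldots,n$, replace $C_v\leftrightarrow Y$ by $C_v\leftrightarrow Y_{k+v}$.

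Let $\vec Y$ be the whole chain in $\Gc(H)$, and $\{Y\}$ in the other two graphs. The treatments, the $C_v$, and $\vec Y$ are always binary. Denote by $L_v$ the ordinary hidden variable joining $C_v$ to $\vec Y$, and by $K_{vv'}$ the one on $Z_v\leftrightarrow C_{v'}$. Write $K_{v\bullet}$ and $K_{\bullet v}$ for the collections of these variables on arcs leaving and entering $v$. With $\vec a$ now ranging over the values of all treatments, each of the three models has the factorization
\begin{equation}
p(\vec u)\,p(\vec l)\,p(\vec a\mid\vec u)\,p(\vec w\mid\vec u)\,p(\vec z,\vec c\mid\vec u,\vec l)\,p(\vec y\mid\vec a,\vec w,\vec u,\vec l),
\label{eq:factor}
\end{equation}
where, taking the expectation over the independent variables $K_{vv'}$,
\begin{equation}
p(\vec z,\vec c\mid\vec u,\vec l)=\E\Big[\prod_v p(z_v\mid c_v,u_{i(v)},K_{v\bullet})\,p(c_v\mid K_{\bullet v},l_v)\Big].
\label{eq:zc}
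\end{equation}

\subsection{Acyclic Transversals Characterize Identification}

For the positive result, the state spaces of $U_i$, $W_i$ and $Z_v$ need not be finite. We assume that each candidate is informative about its own confounder, and that bridge functions exist.

\begin{assumption}[completeness of each candidate]
\label{a:complete}
For all $v$ and $c$, and all square integrable $g$, if $\E[g(U_{i(v)})\mid Z_v,C_v=c]=0$ almost surely, then $g(U_{i(v)})=0$ almost surely.
\end{assumption}

\begin{assumption}[outcome bridge functions]
\label{a:bridge}
For a treatment $A$, let $\vec U^*$ be its parents, $\vec W^*$ the corresponding variables $W_i$, and $\vec O$ the variables among $\vec A,\vec W,\vec U,\vec L$ other than $A,\vec W^*,\vec U^*$. For each $A$ there is a bounded function $h$ such that
\[
\sum_{\vec w^*}p(\vec y\mid a,\vec w^*,\vec u^*,\vec o)\,p(\vec w^*\mid\vec u^*)=\sum_{\vec w^*}h(\vec y,\vec w^*,a,\vec o)\,p(\vec w^*\mid\vec u^*).
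\]
\end{assumption}

For finite state spaces, both assumptions hold if each matrix $p(z_v\mid c,u_{i(v)})$, with $c$ fixed, and each matrix $p(w_i\mid u_i)$ has rank equal to the number of states of its confounder. This is true almost everywhere in every $\Theta_\ell$, provided each proxy has at least as many states as its confounder.

\begin{theorem}[identification]
\label{thm:yes}
Under Assumptions \ref{a:complete} and \ref{a:bridge}, and positivity:
\begin{enumerate}
\item[(a)] If $I$ has an acyclic transversal, the proximal ID algorithm identifies $p(Y(\vec a_I))$ in $\Gm(H)$ and $\Gc(H)$. Each proximal step uses one confounder and one proxy of each type.
\item[(b)] If $\{1,\ldots,k\}$ has an independent transversal, the algorithm identifies $p(Y(a))$ in $\Go(H)$ with a single proximal step, that is, by the proximal g-formula.
\end{enumerate}
In both cases the admissible sequence does not depend on the distribution.
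\end{theorem}

\begin{theorem}[non-identification]
\label{thm:no}
If $I$ has no acyclic transversal, then the query for $\beta_I$ is generically unidentified in each of $\Gm(H)$, $\Gc(H)$ and $\Go(H)$, for every choice of finite state spaces for the $U_i$, $W_i$ and $Z_v$.
\end{theorem}

Thus giving the proxies more categories does not resolve a conflict. The perturbation in the proof changes only the mechanism of $Y$, so knowing all error mechanisms of the proxies would not resolve it either. Together, the two theorems show that the proximal ID algorithm is complete on two of the three families.

\begin{corollary}
\label{cor:complete}
Suppose state spaces are finite, and each proxy has at least as many states as its confounder. In $\Gm(H)$ and $\Gc(H)$, the query for $\beta_I$ is proximally identified if $I$ has an acyclic transversal, and generically unidentified otherwise.
\end{corollary}

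\section{The Lower Bounds}
\label{sec:lower}

An algorithm \emph{matches proximal ID} on a class of queries if it accepts all proximally identified queries in the class and rejects all generically unidentified ones. It may do anything on other queries, and need not output a formula. Any sound identification criterion that extends the proximal ID algorithm has this property, whatever techniques it uses.

Let $N$ be the number of vertices of the causal graph. The exponential time hypothesis (ETH) asserts that for some $c>0$, 3-SAT with $r$ variables cannot be solved in time $O(2^{cr})$.

\begin{theorem}[hardness of matching proximal ID]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Matching proximal ID is NP-hard on binary queries in which every vertex has at most five neighbors. Under ETH, it cannot be done in time $2^{o(N)}$. This holds already for graphs $\Gc(H)$ with two candidates per confounder, where each bridge equation is a two by two linear system for each value of the other variables.
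\item[(b)] Matching proximal ID is NP-hard on binary queries with one treatment, even if only queries identified by a single proximal g-formula have to be accepted. Under ETH, with $k$ proxy-admitting confounders it cannot be done in time $f(k)N^{o(k)}$ for any computable $f$.
\item[(c)] Fix $0<\epsilon<1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm, given a graph with binary vertices, an outcome, and $k$ treatments, distinguishes the following cases:
\begin{itemize}
\item the joint effect of every nonempty set of treatments is proximally identified;
\item the joint effect of every set of at least $k^{\epsilon}$ treatments is generically unidentified.
\end{itemize}
\end{enumerate}
\end{theorem}

These bounds do not depend on the state spaces being known. Suppose instead that they are unspecified, and that Assumptions \ref{a:complete} and \ref{a:bridge} are supplied with the graph. By Theorem~\ref{thm:yes}, the positive instances of our reductions are identified in every positive model satisfying the assumptions. By Theorem~\ref{thm:no}, each negative instance has two binary models that satisfy the assumptions, agree on $p(\vec V)$, and disagree on the effect. The same reductions therefore apply to this nonparametric formulation.

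\subsection{A Note On Practical Consequences}

On the families used in the proof, the running times in Theorem~\ref{thm:main} are optimal up to constants in the exponent. Enumerating transversals takes time $2^kN^{O(1)}$ in part (a) and $N^{k+O(1)}$ in part (b). Two candidates per confounder is also the least possible in part (a), since with one candidate the problem is to test whether $H$ is acyclic. In a general graph, a run of the proximal ID algorithm has $2^{O(N)}$ possible states, given by the fixed variables and the variables in each margin, and $2^{O(N)}$ possible steps from each state. So checking $2^{O(N)}$ steps always suffices.

\citet[\S 5.2]{shpitser23} place the combinatorial difficulty in the proximal steps, and regard ordinary fixing as safe because it preserves independence restrictions. It can, however, remove a proxy or a covariate that is needed later. In our examples the hard decision is which pairs $Z_v,C_v$ to sum out at the start. After that, a topological sort finds the rest of the sequence. An expert who names every confounder and vouches for every proxy individually has not made this decision any easier.

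\subsection{A Note On Certificates Of Non-Identification}

Completeness of the ID algorithm is proved by extracting a hedge from each failure. Our results limit what a similar theory for proxies can look like.

\begin{corollary}
\label{cor:hedge}
Unless $\mathrm{NP}=\mathrm{coNP}$, there is no class of witnesses, of polynomial size and checkable in polynomial time, such that every generically unidentified binary query has a witness and no proximally identified query has one.
\end{corollary}

In the worst case, one also cannot fall back on informative bounds. Appendix~\ref{app:bounds} shows that each negative instance with a single treatment has observed distributions whose identified set nearly fills the no-assumptions interval.

\section{Conclusions}
\label{sec:conclusions}

We have shown that, unless P = NP, a sound identification method cannot have both the reach of the proximal ID algorithm and the polynomial running time of the ID algorithm. The cause is a conflict between proxies that are individually valid. In our models with one treatment per confounder, acyclic conflicts are resolved by fixing treatments in the right order, while unavoidable cycles of conflict generically destroy identification.

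These are worst case results, with running time measured in the size of the graph, and they need the number of hidden confounders to grow. They leave room for efficient methods when there are few confounders, or when proxies share no ordinary hidden causes with covariates. They do not decide whether the proximal ID algorithm is complete outside the families in Corollary~\ref{cor:complete}.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:jacobian}}

Let $\rho(\ell)$ and $\rho^+(\ell)$ be the largest ranks on $\Theta_\ell$ of the Jacobians of $P$ and of $(P,\beta)$. The maps are polynomial, so these are also the largest ranks on the affine hull of $\Theta_\ell$, and both are attained on an open set of full measure.

If $\ell\leq\ell'$, give the additional hidden states probability zero and fill the additional table rows with uniform distributions. This embeds the affine hull of $\Theta_\ell$ affinely into that of $\Theta_{\ell'}$, and preserves $P$ and $\beta$. By the chain rule, $\rho$ and $\rho^+$ are nondecreasing. They are bounded integers, so both are constant for $\ell$ above some $\ell_0$. The hypothesis, applied to $\ell_0$, shows that these constants satisfy $\rho^+=\rho+1$.

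Fix $\ell\geq\ell_0$, a null set $\mathcal{N}$, and a point where both ranks are attained. Choose $\rho$ components of $P$ with independent differentials there. Together with $\beta$, they extend to smooth local coordinates that range over a box. Since the rank of $P$ never exceeds $\rho$, the map $P$ is constant on every segment of the box parallel to the $\beta$ axis. By Fubini's theorem, almost every such segment meets $\mathcal{N}$ in a set of length zero. Hence almost every $\theta$ in the box has a point $\theta'\notin\mathcal{N}$ on its segment with a different value of $\beta$. Countably many boxes cover a set of full measure. \qed

\subsection{Proof of Theorem \ref{thm:yes}}

Take $\vec M=\{W_i:i\in I\}$. Then $\vec Y^*=\vec Y\cup\{A_j,W_j:j\notin I\}$. This set is a single district: $\vec Y$ is connected by bidirected edges, and projecting out $U_j$ joins $A_j$ and $W_j$ to it. We must fix $\vec A_I$ and all of the $Z_v$ and $C_v$.

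To \emph{discard} a candidate $v$, fix $Z_v$ and then $C_v$ by ordinary steps. This is allowed because $Z_v$ has no children and is the only child of $C_v$.

Let $S$ be the given transversal. First discard all candidates outside $S$. In case (a), repeat the following. Choose a remaining candidate $v$ with no arc to a remaining candidate, which exists by acyclicity. Put $S'=\{v\}$, fix $A=A_{i(v)}$ by a proximal step, and discard $v$. In case (b), put $S'=S$, fix $A$ by a proximal step, and discard all of $S$. In both cases the step uses
\[
\vec U^*=\{U_{i(v)}:v\in S'\},\qquad\vec W^*=\{W_{i(v)}:v\in S'\},\qquad\vec Z^*=\{Z_v:v\in S'\}.
\]
At the time of the step, every arc leaving an element of $S'$ ends in a discarded candidate. We verify (\ref{eq:indep})--(\ref{eq:complete}), with treatments that have already been fixed held at their values.

\emph{Independences.} Let $\xi$ consist of the error terms of $A$ and $\vec Z^*$, and the variables $K_{v\bullet}$ for $v\in S'$. Then $(A,\vec Z^*)$ is a function of $\xi$, $\vec U^*$, and $\{C_v:v\in S'\}\subseteq\vec X$. The other child of any $K_{vv'}$ in $\xi$ is a discarded covariate $C_{v'}$, whose only proper descendant has also been discarded. So $(\vec R(a),\vec W^*,\vec U^*,\vec X)$ is a function of exogenous variables outside $\xi$, and is independent of $\xi$. It follows that
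\[
A,\vec Z^*\ci\vec R(a),\vec W^*\mid\vec U^*,\vec X,
\]
which implies (\ref{eq:indep}) by weak union and decomposition. It also follows that
\begin{equation}
p(a,\vec z^*\mid\vec u^*,\vec x)=p(a\mid\vec u^*)\prod_{v\in S'}p(z_v\mid c_v,u_{i(v)}).
\label{eq:product}
\end{equation}

Next, the set $\{A\}\cup\vec U^*\cup\vec W^*$ contains all its ancestors. It has no descendants in $\vec O$, and none in $\vec X$ because the other candidates of the same classes have been discarded. Hence
\begin{equation}
A,\vec U^*,\vec W^*\ci\vec X,\vec O.
\label{eq:marg}
\end{equation}

\emph{Completeness.} By (\ref{eq:product}) and (\ref{eq:marg}), the density of $\vec U^*$ given $(a,\vec z^*,\vec x)$ is proportional to $p(a\mid\vec u^*)\prod_{v\in S'}p(u_{i(v)}\mid z_v,c_v)$. The premise of (\ref{eq:complete}) therefore says that $g(\vec u^*)p(a\mid\vec u^*)$ is annihilated by the tensor product of the conditional expectation operators in Assumption~\ref{a:complete}. A tensor product of injective bounded operators between Hilbert spaces is injective. Positivity then gives $g=0$.

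\emph{Bridge function.} Split $\vec X$ into $\vec X_1=\vec X\setminus\vec Y$ and $\vec X_2=\vec X\cap\vec Y$, so that $\vec Y=\vec R\cup\vec X_2$. By (\ref{eq:factor}), (\ref{eq:marg}) and Assumption~\ref{a:bridge},
\[
p(\vec y\mid a,\vec u^*,\vec x_1)=\sum_{\vec w^*}\E[h(\vec y,\vec w^*,a,\vec O)\mid\vec x_1]\,p(\vec w^*\mid\vec u^*).
\]
Also $p(\vec x_2\mid a,\vec u^*,\vec x_1)=p(\vec x_2\mid\vec x_1)$ by (\ref{eq:marg}). With $b=\E[h(\vec y,\vec w^*,a,\vec O)\mid\vec x_1]/p(\vec x_2\mid\vec x_1)$, we obtain
\[
p(\vec r\mid a,\vec u^*,\vec x)=\sum_{\vec w^*}b(\vec r,\vec w^*,a,\vec x)\,p(\vec w^*\mid\vec u^*).
\]
Average over $p(\vec u^*\mid a,\vec z^*,\vec x)$. By (\ref{eq:indep}), (\ref{eq:marg}) and consistency, the result is (\ref{eq:bridge}). \qed

\subsection{Proof of Theorem \ref{thm:no}}

We use hidden variables with many states to realize arbitrary signed kernels. This device follows the tangent space arguments of \citet{evans18}.

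Call a family of kernels $p(x\mid e,s)$, indexed by $s$, \emph{spanning} if its linear span is the space of all functions $g(x,e)$ for which $\sum_xg(x,e)$ does not depend on $e$. Positive kernels span this space, because adding a large constant to any such $g$ gives a multiple of a positive kernel. We impose two conditions.
\begin{enumerate}
\item[(S1)] For each arc $(v,v')$ and each value $u$ of $U_{i(v)}$, the kernels $\E[p(z_v\mid c_v,u,K_{v\bullet})\mid K_{vv'}=s]$, indexed by $s$, are spanning as kernels for $z_v$ given $c_v$.
\item[(S2)] For each $v$, the kernels $p(c_v\mid K_{\bullet v},L_v=s)$, indexed by $s$, are spanning.
\end{enumerate}
In $\Gc(H)$, let $J_j$ be the hidden variable on $Y_j\leftrightarrow Y_{j+1}$. Let $B_j=(A_j,W_j,U_j)$ for $j\leq k$, and $B_{k+v}=L_v$. Treating $Y_0$ and $J_0$ as constants, we add a third condition.
\begin{enumerate}
\item[(S3)] For each $j\leq m$, the kernels $p(y_j\mid y_{j-1},b_j,J_{j-1},J_j=s)$, indexed by $s$, are spanning.
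\end{enumerate}

Each of these finitely many requirements says that a matrix with polynomial entries attains its largest possible rank. If the index $s$ has at least as many values as the dimension of the space to be spanned, this happens for some parameter value, and hence almost everywhere. Choose the numbers of states of the $K_{vv'}$ first, then those of the $L_v$, and then those of $J_1,\ldots,J_m$ in order. Each required dimension depends only on earlier choices. So for every $\ell$ there is $\ell'\geq\ell$ such that (S1)--(S3) hold almost everywhere in $\Theta_{\ell'}$.

Let $\tau_v(z_v\mid c_v)$ be any kernels that do not depend on $\vec u$, and put
\[
\Delta_v^{\vec u}(z_v,c_v)=\E[p(z_v\mid c_v,u_{i(v)},K_{v\bullet})]-\tau_v(z_v\mid c_v).
\]
This function sums to zero over $z_v$, and depends on $\vec u$ only through $u_{i(v)}$.

\begin{lemma}[cancelling cycles]
\label{lem:cycles}
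Under (S1) and (S2), for every $\vec u$ there are real weights $\nu_{\vec u}(\vec l)$ with $\sum_{\vec l}\nu_{\vec u}(\vec l)=1$ and
\begin{equation}
\sum_{\vec l}\nu_{\vec u}(\vec l)\,p(\vec z,\vec c\mid\vec u,\vec l)=2^{-n}\sum_{S\text{ acyclic}}\ \prod_{v\in S}\Delta_v^{\vec u}\prod_{v\notin S}\tau_v.
\label{eq:cycles}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\vec u$. Let $T$ be a union of vertex sets of directed cycles of $H$, possibly empty. We first find weights $\nu_T$ such that
\begin{equation}
\sum_{\vec l}\nu_T(\vec l)\,p(\vec z,\vec c\mid\vec u,\vec l)=2^{-n}\prod_{v\in T}\Delta_v^{\vec u}\prod_{v\notin T}(\tau_v+\Delta_v^{\vec u}).
\label{eq:closed}
\end{equation}
For each $v\in T$, choose an arc $(v,\sigma(v))$ with $\sigma(v)\in T$. The function $(-1)^{c_v}\Delta_v^{\vec u}$ sums to zero over $z_v$. By (S1) and positivity, there is a function $\psi_v$ with
\begin{equation}
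\E\big[\psi_v(K_{v\sigma(v)})\,p(z_v\mid c_v,u_{i(v)},K_{v\bullet})\big]=(-1)^{c_v}\Delta_v^{\vec u}(z_v,c_v).
\label{eq:psi}
\end{equation}
Define
\[
g_v(c_v,K_{\bullet v})=
\begin{cases}
\frac12(-1)^{c_v}\prod_{v'\in T:\ \sigma(v')=v}\psi_{v'}(K_{v'v}) & v\in T,\\[2pt]
\frac12 & v\notin T.
\end{cases}
\]
The sum of $g_v$ over $c_v$ is zero in the first case and one in the second. By (S2), $g_v=\sum_{l_v}\lambda_v(l_v)\,p(c_v\mid K_{\bullet v},l_v)$ for some $\lambda_v$. Put $\nu_T(\vec l)=\prod_v\lambda_v(l_v)$. Since $\sigma$ maps $T$ into $T$,
\[
\prod_vg_v=2^{-n}\prod_{v\in T}(-1)^{c_v}\psi_v(K_{v\sigma(v)}).
\]
By (\ref{eq:zc}), the left side of (\ref{eq:closed}) therefore equals
\[
2^{-n}\,\E\Big[\prod_{v\in T}(-1)^{c_v}\psi_v(K_{v\sigma(v)})\prod_vp(z_v\mid c_v,u_{i(v)},K_{v\bullet})\Big].
\]
The collections $K_{v\bullet}$ are independent for different $v$, so the expectation factorizes. By (\ref{eq:psi}), the factor for $v\in T$ is $\Delta_v^{\vec u}$. The factor for $v\notin T$ is $\tau_v+\Delta_v^{\vec u}$. This proves (\ref{eq:closed}).

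Now let $\mathcal{C}$ be the family of vertex sets of directed cycles, and define
\[
\nu_{\vec u}=\sum_{\mathcal{F}\subseteq\mathcal{C}}(-1)^{|\mathcal{F}|}\,\nu_{\bigcup\mathcal{F}}.
\]
The right side of (\ref{eq:closed}) expands as $2^{-n}\sum_{S\supseteq T}\prod_{v\in S}\Delta_v^{\vec u}\prod_{v\notin S}\tau_v$. After summing over $\mathcal{F}$, the term for $S$ is multiplied by
\[
\sum_{\mathcal{F}\subseteq\mathcal{C}}(-1)^{|\mathcal{F}|}\,\mathbf{1}\big[{\textstyle\bigcup}\mathcal{F}\subseteq S\big]=\prod_{\Gamma\in\mathcal{C}}\big(1-\mathbf{1}[\Gamma\subseteq S]\big).
\]
This is one if $S$ is acyclic and zero otherwise, which gives (\ref{eq:cycles}). Finally, sum (\ref{eq:cycles}) over $\vec z$ and $\vec c$. Only $S=\emptyset$ contributes, and we get $\sum_{\vec l}\nu_{\vec u}(\vec l)=1$.
\end{proof}

\paragraph{Weights that cancel in the data.}
Label two states of each $U_i$ by $0$ and $1$. Let $\chi(\vec u)=(-1)^{\sum_{i\in I}u_i}$ if $u_i\in\{0,1\}$ for all $i\in I$ and $u_i=0$ for all $i\notin I$. Let $\chi(\vec u)=0$ otherwise.

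Every acyclic set $S$ misses some class $i\in I$, since otherwise it would contain an acyclic transversal. The term for $S$ in (\ref{eq:cycles}) then does not depend on $u_i$, so its sum against $\chi$ is zero. Thus
\begin{equation}
\sum_{\vec u,\vec l}\chi(\vec u)\,\nu_{\vec u}(\vec l)\,p(\vec z,\vec c\mid\vec u,\vec l)=0\qquad\text{for all }\vec z,\vec c.
\label{eq:null}
\end{equation}

\paragraph{The graphs $\Gm(H)$ and $\Go(H)$.}
Let $\omega$ be any distribution on the values of $\vec W$, and define
\begin{equation}
\delta(\vec a,\vec w,\vec u,\vec l)=\frac{\mathbf{1}[\vec a=\vec 1]\,\chi(\vec u)\,\nu_{\vec u}(\vec l)\,\omega(\vec w)}{p(\vec u)\,p(\vec l)\,p(\vec a\mid\vec u)\,p(\vec w\mid\vec u)}.
\label{eq:delta}
\end{equation}
Add $t\delta$ to $p(Y=1\mid\vec a,\vec w,\vec u,\vec l)$ and subtract it from $p(Y=0\mid\vec a,\vec w,\vec u,\vec l)$. The table remains positive for small $|t|$. By (\ref{eq:factor}), each observed probability changes by a multiple of the left side of (\ref{eq:null}), so $P$ is unchanged.

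The mean $\E[Y(\vec 0_I)]$ is also unchanged, because $\delta$ vanishes unless $\vec a=\vec 1$. To compute $\E[Y(\vec 1_I)]$, we set $\vec a_I=\vec 1$ in (\ref{eq:factor}) and delete the factor $p(\vec a_I\mid\vec u)$. Since each $\nu_{\vec u}$ has total mass one, $\beta_I$ changes by
\begin{equation}
t\sum_{\vec u}\frac{\chi(\vec u)}{p(\vec A_I=\vec 1\mid\vec u)}.
\label{eq:change}
\end{equation}
With separate treatments, the sum is
\[
\prod_{i\in I}\Big(\frac1{p(A_i=1\mid U_i=0)}-\frac1{p(A_i=1\mid U_i=1)}\Big).
\]
With one treatment, it is a signed sum of reciprocals of distinct free parameters. In both cases it is nonzero almost everywhere, and Lemma~\ref{lem:jacobian} applies.

\paragraph{The graph $\Gc(H)$.}
We transmit the same $\delta$ along the chain. For $j\leq m$, let $q_j(y_{\leq j}\mid b_{\leq j},s)$ be the kernel of $Y_1,\ldots,Y_j$ given their inputs and $J_j=s$. For $j\geq2$ it satisfies
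\begin{equation}
q_j(y_{\leq j}\mid b_{\leq j},s)=\sum_{s'}p(J_{j-1}=s')\,q_{j-1}(y_{<j}\mid b_{<j},s')\,p(y_j\mid y_{j-1},b_j,s',s).
\label{eq:chain}
\end{equation}
We claim that for every function $g$, the function $(-1)^{y_j}g(y_{<j},b_{\leq j})$ is a linear combination of the kernels $q_j(\cdot\mid\cdot,s)$.

For $j=1$ this follows from (S3). For $j\geq2$, (S3) and (\ref{eq:chain}) show that the span contains
\begin{equation}
(-1)^{y_j}\sum_{s'}\gamma(y_{j-1},b_j,s')\,q_{j-1}(y_{<j}\mid b_{<j},s')
\label{eq:span}
\end{equation}
for every function $\gamma$. For each fixed pair $(y',b')$, use the induction hypothesis to choose $\gamma(y',b',\cdot)$ so that
\[
\sum_{s'}\gamma(y',b',s')\,q_{j-1}(y_{<j}\mid b_{<j},s')=(-1)^{y_{j-1}}(-1)^{y'}g(y_{<j-1},y',b_{<j},b').
\]
Setting $(y',b')=(y_{j-1},b_j)$ shows that (\ref{eq:span}) equals $(-1)^{y_j}g$, which proves the claim.

The inputs $b_{\leq m}$ are exactly $(\vec a,\vec w,\vec u,\vec l)$. By the claim, there is $\lambda$ with
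\[
\sum_s\lambda(s)\,q_m(y_{\leq m}\mid b_{\leq m},s)=(-1)^{y_m}2^{-m}\delta(b_{\leq m}).
\]
Add $t(-1)^{y_m}\lambda(s)/p(J_m=s)$ to $p(Y=1\mid y_m,J_m=s)$, and subtract it from the complementary probability. Then $p(y_1,\ldots,y_m,y\mid b_{\leq m})$ changes by $t(2y-1)2^{-m}\delta(b_{\leq m})$. As before, (\ref{eq:factor}) and (\ref{eq:null}) show that $P$ is unchanged. Summing over $y_1,\ldots,y_m$ shows that $p(Y=1\mid b_{\leq m})$ changes by $t\delta$, so $\beta_I$ changes by (\ref{eq:change}). Lemma~\ref{lem:jacobian} completes the proof. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:hedge}}

Besides the NP-hardness of 3-SAT and of independent set, we use three published results.
\begin{itemize}
\item Under ETH, 3-SAT with $r$ variables and $r'$ clauses has no $2^{o(r+r')}$ time algorithm \citep{ipz01}.
\item Under ETH, deciding whether a graph with $q$ vertices has an independent set of size $k$ has no $f(k)q^{o(k)}$ time algorithm, for any computable $f$ \citep{chen06}.
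\item For every $\epsilon>0$, approximating the independence number of a graph with $q$ vertices within a factor $q^{1-\epsilon}$ is NP-hard \citep{zuckerman07}.
\end{itemize}

\paragraph{Part (a).}
We reduce 3-SAT to the existence of an acyclic transversal, a problem closely related to polygraph acyclicity \citep{papadimitriou79}. Start with a formula having three literals per clause. As in \citet{tovey84}, replace the occurrences of each repeated variable by fresh variables linked by a cycle of implications. This preserves satisfiability and increases the size by a constant factor. Afterwards, each clause has two or three literals and each variable occurs at most three times.

Build $H$ as follows. Each variable $x$ gives a class $\{x,\neg x\}$. Each occurrence $o$ of a literal in a clause gives a class $\{\mathsf{t}_o,\mathsf{f}_o\}$. Join $\mathsf{t}_o$ by arcs in both directions to the negation of the literal at $o$. For each clause, place the candidates $\mathsf{f}_o$ of its occurrences on a directed cycle.

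Given a satisfying assignment, select the true literals. Select $\mathsf{t}_o$ if the literal at $o$ is true, and $\mathsf{f}_o$ otherwise. No selected $\mathsf{t}_o$ has a selected neighbor. The clause cycles are separate components of $H$, and none is selected in full. So the transversal is acyclic. Conversely, an acyclic transversal contains some $\mathsf{t}_o$ from every clause. It then omits the negation of the literal at $o$, and so contains that literal. Its literals therefore form a satisfying assignment.

By Corollary~\ref{cor:complete}, the binary query for all treatments in $\Gc(H)$ is proximally identified if the formula is satisfiable, and generically unidentified otherwise. The number $N$ is linear in the size of the formula, which gives both lower bounds. The form of the bridge equations follows from Theorem~\ref{thm:yes}(a).

It remains to count neighbors. In-degrees and out-degrees in $H$ are at most three. Each $Z_v$ and each $C_v$ has two neighbors besides those arising from arcs. The neighbors of $U_i$ are $A_i,W_i,Y_i$ and two candidates. Each $Y_j$ has at most two neighbors on the chain and three off it. Each $A_i$ and each $W_i$ has two neighbors.

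\paragraph{Part (b).}
Let $F$ be an undirected graph with $q$ vertices and independence number $\alpha$, and let $k\leq q$. Define $H_{F,k}$ to have candidates $(i,x)$, of class $i$, for $1\leq i\leq k$ and vertices $x$ of $F$. For $i\neq j$, join $(i,x)$ and $(j,x')$ in both directions if $x$ and $x'$ are equal or adjacent.

All arcs lie on cycles of length two, so acyclic sets are independent. A set $I$ has an independent transversal exactly when $|I|\leq\alpha$. By Theorems \ref{thm:yes}(b) and \ref{thm:no}, the binary query in $\Go(H_{F,k})$ is identified by one proximal g-formula if $k\leq\alpha$, and is generically unidentified if $k>\alpha$. It has $k$ proxy-admitting confounders and $N=O(q^2)$ vertices, which gives both lower bounds.

\paragraph{Part (c).}
By Corollary~\ref{cor:complete}, $\Gm(H_{F,k})$ falls in the first case if $k\leq\alpha$, and in the second if $k^{\epsilon}>\alpha$. Suppose a polynomial time algorithm accepts the first case and rejects the second. Run it for $k=1,\ldots,q$, and let $k^*$ be the largest value accepted. Then $k^*\geq\alpha\geq(k^*)^{\epsilon}$, so
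\[
1\leq k^*/\alpha\leq(k^*)^{1-\epsilon}\leq q^{1-\epsilon}.
\]
This approximates $\alpha$ within $q^{1-\epsilon}$ in polynomial time, and so P = NP. \qed

\paragraph{Corollary \ref{cor:hedge}.}
Under the reduction in part (a), a formula would be unsatisfiable exactly when its query has a witness. Unsatisfiability would then be in NP. \qed

\section{An Important Special Case: Bounds For A Single Treatment}
\label{app:bounds}

Suppose $A$ and $Y$ are binary, and $Y$ is a fair coin independent of the other observed variables. The no-assumptions bounds of \citet{manski90} then place $\beta$ in $[-\frac12,\frac12]$. If $H$ has an independent transversal, Theorem~\ref{thm:yes}(b) gives $\beta=0$ in $\Go(H)$, with the constant bridge function $\frac12$. If $H$ has no acyclic transversal, the proxies may add almost nothing to the bounds.

\begin{proposition}
\label{prop:bounds}
Suppose $\{1,\ldots,k\}$ has no acyclic transversal, and let $0<\epsilon<\frac12$. There is a positive distribution on the binary observed variables of $\Go(H)$, under which $Y$ is an independent fair coin, with the following property. Every value in $[-\frac12+\epsilon,\frac12-\epsilon]$ is the effect $\beta$ in some positive model with binary confounders that induces this distribution and satisfies Assumptions \ref{a:complete} and \ref{a:bridge}.
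\end{proposition}

\begin{proof}
Give each $K_{vv'}$ three equally likely states. Choose tables for the $Z_v$ and $W_i$ that satisfy (S1) and the rank conditions stated after Assumption~\ref{a:bridge}. Both assumptions then hold for every table of $Y$.

Let $L_v$ be uniform on pairs $(\kappa,s)$, where $\kappa$ is a value of $K_{\bullet v}$ and $s=\pm1$, and set
\[
p\big(C_v=1\mid K_{\bullet v},L_v=(\kappa,s)\big)=\tfrac12+\tfrac s4\,\mathbf{1}[K_{\bullet v}=\kappa].
\]
Sums and differences over $s$ show that (S2) holds. The average of this table over $L_v$ is $\frac12$.

Fix a state $\vec u^{\circ}$, and apply Lemma~\ref{lem:cycles} with $\tau_v=p(z_v\mid c_v,u^{\circ}_{i(v)})$. At $\vec u=\vec u^{\circ}$, the right side of (\ref{eq:cycles}) is $2^{-n}\prod_v\tau_v$. By (\ref{eq:zc}), this equals $\sum_{\vec l}p(\vec l)\,p(\vec z,\vec c\mid\vec u^{\circ},\vec l)$. We may therefore take $\nu_{\vec u^{\circ}}(\vec l)=p(\vec l)$.

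Let $\vec u^{1}=(0,0,\ldots,0)$ and $\vec u^{0}=(1,0,\ldots,0)$. Let $U_1$ be a fair coin, and let the other confounders equal zero with probability close to one, so that $p(\vec u^0)=p(\vec u^1)=\mu>\frac12-\frac\epsilon2$. For small $\eta>0$, put $p(A=a\mid\vec u^{a})=\eta$ for $a=0,1$, and $p(A=1\mid\vec u)=\frac12$ at all other states. Let $\nu^a$ be the weights just constructed for $\vec u^{\circ}=\vec u^a$. They do not depend on $\eta$. Define
\[
\delta_a(\vec w,\vec u,\vec l)=\frac{\mu\,\eta\,\chi(\vec u^a)\,\chi(\vec u)\,\nu^a_{\vec u}(\vec l)\,p(\vec w\mid\vec u^a)}{p(\vec u)\,p(\vec l)\,p(a\mid\vec u)\,p(\vec w\mid\vec u)}.
\]
Then $\delta_a=1$ at $\vec u=\vec u^a$. Elsewhere $p(a\mid\vec u)\geq\frac12$, so $\delta_a=O(\eta)$. For small $\eta$ and every $|t|<\frac12$, the table
\[
p(Y=1\mid a,\vec w,\vec u,\vec l)=\tfrac12+t(2a-1)\,\delta_a(\vec w,\vec u,\vec l)
\]
has entries strictly between zero and one. By (\ref{eq:null}), the observed distribution is the same as at $t=0$, where $Y$ is an independent fair coin. The effect is $\beta=t\,(2\mu+O(\eta))$. For sufficiently small $\eta$, these values cover the stated interval.
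\end{proof}

\end{document}
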